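# Dropping uniformity in optimal thresholding: the exact limit of the conditional mean square error under stable jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brownian motion with constant volatility $\sigma$, plus an independent symmetric $Y$-stable process, $0<Y<2$, is observed at $n$ equally spaced times in $[0,1]$. Recent work locates the single truncation level that minimizes the mean square error of the truncated realized variance conditional on the jumps (cMSE). We determine how much this oracle benchmark improves when each increment has its own level. With one level, $n$ times the minimal cMSE tends in probability to $2\sigma^4$, and no choice of levels that filters out the jump variation does better at first order. With unrestricted levels, the limit is an explicit function of the set of subset sums of the squared jumps. It is almost surely below $2\sigma^4$, it is never below $\kappa\sigma^4$, where $\kappa\approx1.737$, and it equals $\kappa\sigma^4$ with positive probability. On that event we find the minimal cMSE up to $O_P(n^{-2})$, and the optimal rule rejects, with conditional probability at least $3/4$, only $\log\log n/\log(1+Y/2)+O_P(1)$ increments. Off that event, this number is either bounded in probability or of order $n^{Y/2}$.

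## 1. Introduction

Consider the model

$$X_t=\sigma W_t+J_t,\qquad t\in[0,1], \tag{1}$$

for a log price, where $W$ is a Brownian motion and $J$ is a pure-jump process. Given the increments $\Delta_iX=X_{ih}-X_{(i-1)h}$, $h=1/n$, the threshold method of [13] estimates $\sigma^2$ by summing the squares of those that do not exceed a chosen level. With one level for each increment, the estimator is

$$TRV(\boldsymbol\varepsilon)=\sum_{i=1}^n(\Delta_iX)^2I_{\{|\Delta_iX|\le\varepsilon_i\}},\qquad \boldsymbol\varepsilon\in[0,\infty]^n .$$

The threshold is *uniform* if all the $\varepsilon_i$ coincide.

Several criteria for choosing it have been studied. For finite activity jumps, [9] minimized the expected number of misclassified increments. Levels that follow the local characteristics of the process are used in [3] and optimized, for misclassification, in [7]. The mean square error (MSE) was minimized over uniform thresholds in [8], and the minimizer was expanded further in [6]. The paper [8] also introduced

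$$cMSE(\boldsymbol\varepsilon)=E\big[(TRV(\boldsymbol\varepsilon)-\sigma^2)^2\,\big|\,J\big].$$

Its minimum is an oracle benchmark: it measures what truncation could achieve if the levels were tuned with knowledge of $\sigma$ and of the jump path. For symmetric $Y$-stable jumps, [10] shows that the optimal uniform level is asymptotically unique and satisfies

$$\bar\varepsilon_h^{\,2}=\sigma^2h\Big[(2-Y)\log\tfrac1h+(Y-1)\log\log\tfrac1h\Big]+\text{higher order terms}. \tag{2}$$

The jump path enters neither term.

We ask how much lower the benchmark becomes when uniformity is dropped. To our knowledge, cMSE has not previously been minimized over threshold vectors. Working in the model of [10], we obtain three results.

First, the minimal cMSE over uniform thresholds is $(2+o_P(1))\sigma^4h$. No threshold vector that filters out the jump variation improves on this constant.

Second, the unrestricted minimum is $(R(\bar d)+o_P(1))\sigma^4h$. Here $R$ is an explicit convex function, and $\bar d$ minimizes it over the subset sums of the variables $(\Delta J_t)^2/\sigma^2$. Almost surely $\kappa\le R(\bar d)<2$, where $\kappa\approx1.737$. So uniformity always has a first order cost, and removing it saves at most about $13.1\%$. All but a vanishing fraction of the optimal levels are of order $\sqrt h$, without a logarithmic factor.

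Third, the bound $\kappa$ is attained with positive probability, and when it is, the optimal rule leaves almost all the jumps in. Call an increment *filtered* if it is rejected with conditional probability at least $3/4$. A level of the size (2) filters on the order of $(n/\log n)^{Y/2}$ increments. On the event in question, the unrestricted optimum filters

$$\frac{\log\log n}{\log(1+Y/2)}+O_P(1).$$

The mechanism is as follows. Retaining a large jump $x$ adds about $x^2$ to the conditional mean of $TRV$ and $4\sigma^2hx^2$ to its conditional variance. The far tail of a Brownian increment adds more variance per unit of mean than this. The oracle therefore cuts the Brownian tails and makes up the lost mean with jumps, ideally to an amount $d_*\sigma^2\approx0.124\,\sigma^2$. A large jump can only be kept or removed as a whole, which leads to subset sums. At a finer scale, every removal costs about $2\sigma^4h^2$, so the oracle must approximate a target with as few squared jumps as possible. This produces the iterated logarithm.

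Like (2), these results concern an oracle. They do not give an estimator that beats the efficiency bound $2\sigma^4/n$ of [1]. They show that the cMSE benchmark agrees with that bound under uniformity, and they quantify the departure otherwise.

Some of our tools are classical. The decomposition in Section 3 is a Lagrangian relaxation in the manner of [5], and Theorem 2 evaluates a gap of the kind studied in [2]. The description of subset sums goes back to Kakeya [11]. Lemmas 4 and 5 adapt familiar greedy and covering arguments for sums of unit fractions (for the former see [15]); here the covering bound has to be uniform in the number of summands. For subset sums of i.i.d. variables, see [12].

Section 2 sets up the problem. Section 3 gives lower bounds for arbitrary threshold vectors. Section 4 identifies the first order limits, and Section 5 gives the finer results. All proofs are in Appendix A.

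## 2. The framework and some preliminary results

The following is assumed throughout.

**A1.** In (1), $\sigma>0$ is constant, and $J$ is a symmetric stable Lévy process, independent of $W$, with Lévy measure $\nu(dx)=C|x|^{-1-Y}dx$, where $C>0$ and $Y\in(0,2)$.

Thresholds may depend on $\sigma$ and $J$. Put

$$\alpha=\frac Y2,\qquad \mu_i=\frac{\Delta_iJ}{\sigma\sqrt h},\qquad y_i=h\mu_i^2,\qquad u_i=\frac{\varepsilon_i}{\sigma\sqrt h}.$$

Let $U$ be standard normal, with density $\phi$, and let $Z=\mu+U$. For $u\in[0,\infty]$ define

$$p(\mu,u)=P(|Z|\le u),\qquad b(\mu,u)=E\big[Z^2I_{\{|Z|\le u\}}\big],\qquad v(\mu,u)=\operatorname{Var}\big(Z^2I_{\{|Z|\le u\}}\big).$$

A subscript $i$ denotes evaluation at $(\mu_i,u_i)$. Since the increments are independent given $J$,

$$cMSE(\boldsymbol\varepsilon)=\sigma^4h^2\Psi(\mathbf u),\qquad \Psi(\mathbf u)=B^2+\sum_iv_i,\qquad B=\sum_ib_i-n. \tag{3}$$

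The function $\Psi$ is continuous on the compact set $[0,\infty]^n$, so it has a minimizer. An *optimal vector* is any measurable selection of one. The set of filtered increments and the *retained jump variation* are

$$\mathcal N=\{i:p_i\le1/4\},\qquad d(\mathbf u)=\sum_{i\notin\mathcal N}y_i .$$

The density of $|Z|$ is $a(\mu,u)=\phi(u-\mu)+\phi(u+\mu)$, and $\partial_ub=u^2a$. For fixed $\mu$ we may therefore regard $v$ as a function of $b\in[0,1+\mu^2]$. As in the derivative computation of [8],

$$\frac{dv}{db}=u^2-2b,\qquad\text{and hence}\qquad \frac{d^2v}{db^2}=\frac{2}{u\,a(\mu,u)}-2. \tag{4}$$

For $\mu=0$, write $M(u)=b(0,u)$ and $v(0,u)=w(M(u))$. Since $2u\phi(u)\le2\phi(1)<1/2$, we have $w''>2$ on $(0,1)$. Also $w(0)=0$, $w(1)=2$, $w'(0+)=0$ and $w'(1-)=\infty$. Thus

$$R(d)=w(1-d)+4d,\qquad d\in[0,1],$$

is strictly convex, satisfies $R(0)=2$, and has a unique minimizer $d_*\in(0,1)$. By (4), $d_*=1-M(u_*)$, where $u_*^2=4+2M(u_*)$. Numerically,

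$$u_*\approx2.398,\qquad d_*\approx0.1244,\qquad \kappa:=R(d_*)\approx1.737 .$$

These constants do not depend on $\sigma$, $C$ or $Y$.

Let $q_1>q_2>\cdots$ be the nonzero values of $(\Delta J_t)^2/\sigma^2$, $t\le1$, and set

$$s_A=\sum_{j\in A}q_j,\qquad Q=s_{\mathbb N},\qquad \rho_j=\sum_{l>j}q_l,\qquad \mathcal S=\{s_A:A\subset\mathbb N\}.$$

**LEMMA 1.** *Almost surely, $\mathcal S$ is a finite union of closed intervals, $R$ has a unique minimizer $\bar d$ on $\mathcal S\cap[0,1]$, and*

$$\kappa\le R(\bar d)<2,\qquad 0<\bar d<1/2.$$

*Each of the events*

$$\Omega_0=\{d_*\in\mathcal S\}=\{\bar d=d_*\},\qquad \Omega_-=\{\bar d<d_*\},\qquad \Omega_+=\{\bar d>d_*\}$$

*has positive probability. For fixed $\sigma$ and $Y$, $P(\Omega_0)\to1$ as $C\to\infty$.*

The next lemma relates the increments to the jumps.

**LEMMA 2.** *As $n\to\infty$:*

(i) *$\sum_iy_i\to Q$ in probability, and $\Lambda_n:=\sup_{s>0}s^\alpha\#\{i:y_i>s\}=O_P(1)$.*

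(ii) *There is $\eta>0$ such that, with probability tending to one, the jumps with $q_j\ge\sqrt h/2$ fall in distinct sampling intervals $i(j)$, and $|y_{i(j)}-q_j|\le h^{1/2+\eta}$ for all of them.*

Integrating the counting bound in (i) gives

$$\sum_i\min(y_i,s)\le\frac{\Lambda_n\,s^{1-\alpha}}{1-\alpha},\qquad s>0. \tag{5}$$

**Some further notation.** The letters $K$ and $c$ denote positive constants that may change from line to line. They are deterministic unless stated otherwise. A relation holds *on* an event if it holds after multiplication by the indicator of that event. We abbreviate "with probability tending to one" by w.h.p. An index $i$ is *small* if $|\mu_i|\le1/5$. By Lemma 2, only $O_P(n^\alpha)$ indices are not small.

## 3. Lower bounds for any threshold vector

Define

$$f(\mu)=\min_{u\in[0,\infty]}\{v(\mu,u)-4b(\mu,u)\},\qquad e(\mu,u)=v(\mu,u)-4b(\mu,u)-f(\mu)\ge0.$$

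Let $u^0(\mu)$ be the smallest minimizer, and let $b^0(\mu)=b(\mu,u^0(\mu))$. The multiplier $4$ is chosen because

$$v(\mu,\infty)-4b(\mu,\infty)=(4\mu^2+2)-4(\mu^2+1)=-2\quad\text{for every }\mu. \tag{6}$$

Substituting $v_i=e_i+4b_i+f(\mu_i)$ in (3) gives the identity

$$\Psi(\mathbf u)=D_n+(B+2)^2+\sum_ie_i,\qquad D_n:=4n-4+\sum_if(\mu_i). \tag{7}$$

In particular, $cMSE\ge\sigma^4h^2D_n$ for every $n$, every jump path and every threshold vector.

The following lemma describes the terms in (7). Part (ii) says that an increment with moderate cost $e$ contributes either almost none or almost all of $\mu^2$ to the mean.

**LEMMA 3.** *With universal constants $K$ and $c$:*

(i) *$-2-Ke^{-c\mu^2}\le f(\mu)\le-2$, $\ f(0)=\kappa-4$, and $|f(\mu)-f(0)|\le K\min(\mu^2,1)$.*

(ii) *$|b-\mu^2I_{\{p>1/4\}}|\le K(1+\sqrt{e(\mu,u)})$.*

(iii) *If $p\le1/4$, then $e(\mu,u)\ge\max(2/3,\;2-Ke^{-c\mu^2})$.*

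(iv) *$|b^0(\mu)-\mu^2|\le K$, and $b^0(\mu)\to1-d_*$ as $\mu\to0$.*

(v) *If $|\mu|\le1/5$, then $e(\mu,u)\ge\frac12(b-b^0(\mu))^2$. Moreover, for each $|t|\le c$ there is $u$ with $b=b^0(\mu)+t$ and $e(\mu,u)\le Kt^2$.*

By (i) and (5) with $s=h$,

$$D_n=\kappa n+O_P(n^{Y/2}). \tag{8}$$

This already shows that $\kappa\sigma^4$ is an asymptotic lower bound for $n\cdot cMSE$. The next result refines it according to the amount of jump variation retained.

**PROPOSITION 1.** *Let $\bar M=h\sum_iM(u_i)$. Uniformly over all $\mathbf u$ with $\Psi(\mathbf u)\le3n$,*

$$\bar M=1-d(\mathbf u)+o_P(1),\qquad \operatorname{dist}(d(\mathbf u),\mathcal S)=o_P(1),$$

*and*

$$h\Psi(\mathbf u)\ge R(1-\bar M)+h\sum_i\big(M(u_i)-\bar M\big)^2-o_P(1).$$

## 4. Asymptotic behaviour of the minimal cMSE: first order term

**THEOREM 1.** *Under A1, the following hold as $n\to\infty$.*

(a) *Over uniform thresholds,*

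$$n\min_{\varepsilon\in[0,\infty]}cMSE(\varepsilon,\dots,\varepsilon)\xrightarrow{P}2\sigma^4 .$$

(b) *Any sequence of threshold vectors with $d(\mathbf u)\xrightarrow{P}0$ satisfies $n\cdot cMSE\ge2\sigma^4-o_P(1)$.*

(c) *Over all threshold vectors,*

$$n\min_{\boldsymbol\varepsilon\in[0,\infty]^n}cMSE(\boldsymbol\varepsilon)\xrightarrow{P}\sigma^4R(\bar d)=\sigma^4\min_{d\in\mathcal S\cap[0,1]}R(d).$$

(d) *Let $\bar u\in(0,\infty)$ solve $M(\bar u)=1-\bar d$. For any sequence of optimal vectors, $d(\mathbf u)\xrightarrow{P}\bar d$ and, for each $\delta>0$,*

$$\frac1n\#\Big\{i:\Big|\frac{\varepsilon_i}{\sigma\sqrt h}-\bar u\Big|>\delta\Big\}\xrightarrow{P}0 .$$

**Remarks.** i) By (a) and (b), the optimal uniform threshold is first order optimal among all vectors that filter out the jump variation. The improvement in (c) is possible only by retaining jumps.

ii) On $\Omega_0$, the limit is $\kappa\sigma^4$ and the typical level is about $2.398\,\sigma\sqrt h$. On $\Omega_-\cup\Omega_+$, both depend on the jump path at leading order, in contrast with (2).

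## 5. Finer expansion and the number of filtered increments

Set

$$k_n=\frac{\log\log n}{\log(1+Y/2)},\qquad \Theta=Q-d_* .$$

Thus $\Theta$ is the amount of jump variation that the oracle would ideally remove. Taking complements of subsets shows that $\Theta\in\mathcal S$ exactly on $\Omega_0$. The next two lemmas bound, from above and from below, the number of summands needed to approximate such a target.

**LEMMA 4.** *Almost surely on $\Omega_0$, there are a random neighbourhood $\mathcal U$ of $\Theta$ and a finite random $K$ with the following property. For all large $n$, every $t\in\mathcal U$ lies within $\sqrt h$ of a sum of at most $k_n+K$ distinct $q_j$, each at least $\sqrt h/2$.*

**LEMMA 5.** *Consider a finite family of nonnegative numbers, at most $K_0s^{-\alpha}$ of which exceed $s$, for every $s>0$. For $\delta\in(0,1)$, let $V_k$ be the Lebesgue measure of the $\delta$-neighbourhood of the set of sums of at most $k$ members. Put $\delta_k=\delta^{(1+\alpha)^{-k}}$. Then*

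$$V_k\le K_1\delta_k\qquad\text{whenever }\delta_k^\alpha\le1/16,$$

*where $K_1$ depends only on $K_0$ and $\alpha$.*

That $K_1$ does not depend on $k$ is what yields bounded remainders in the next theorem.

**THEOREM 2.** *Under A1, let $N_n=|\mathcal N|$ for any sequence of optimal vectors. On $\Omega_0$,*

$$N_n=\frac{\log\log n}{\log(1+Y/2)}+O_P(1)$$

*and*

$$\min_{\boldsymbol\varepsilon}cMSE(\boldsymbol\varepsilon)=\sigma^4h^2\Big[D_n+\frac{2\log\log n}{\log(1+Y/2)}+O_P(1)\Big].$$

Off $\Omega_0$ the ideal amount $d_*$ cannot be retained, and the count depends on the side from which it is approached.

**THEOREM 3.** *Under A1, for any sequence of optimal vectors, $N_n=O_P(1)$ on $\Omega_-$. On $\Omega_+$, both $N_n/n^{Y/2}$ and its reciprocal are $O_P(1)$.*

By Lemma 1, all three regimes occur with positive probability for every $\sigma$, $C$ and $Y$.

## APPENDIX A: MAIN PROOFS

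Dividing $X$ by $\sigma$ only changes $C$, so we take $\sigma=1$. We use standard facts about stable laws ([14], Section 14). The density of $J_h$ is at most $Kh|x|^{-1-Y}$, and $P(|J_h|>x)\sim(2C/Y)hx^{-Y}$ as $x/h^{1/Y}\to\infty$. In particular, the density of $y_i$ is at most $Khs^{-1-\alpha}$, and $P(y_i>s)\le Khs^{-\alpha}$.

### A.1. Proof of Lemma 1

The $q_j$ form a Poisson process with a mean number $(2C/Y)s^{-\alpha}$ of points above $s$. Hence $q_j=(Y\Gamma_j/2C)^{-1/\alpha}$, where the $\Gamma_j$ are the arrival times of a unit rate Poisson process. Almost surely, $\Gamma_j\sim j$ and $\Gamma_j-\Gamma_{j-1}\le2\log j$ eventually. So there are finite random $j_0$ and $K$ such that, for $j\ge j_0$,

$$q_j\le\rho_j,\qquad q_{j-1}\le2q_j,\qquad q_{j-1}-q_j\le Kq_j^{1+\alpha}\log(1/q_j). \tag{9}$$

Kakeya's theorem [11] concerns a positive, decreasing, summable sequence in which each term is at most the sum of the later ones. It states that the subset sums fill the interval from $0$ to the total. Consequently,

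$$\mathcal S=\bigcup_{A\subset\{1,\dots,j\}}[s_A,\,s_A+\rho_j],\qquad j\ge j_0. \tag{10}$$

Call $s_A$ a finite or a cofinite sum according as $A$ is finite or cofinite. The vector $(q_1,\dots,q_j)$ has a density. Given this vector, $\rho_j$ is infinitely divisible with infinite Lévy measure, so it has no atoms ([14], Theorem 27.4). Therefore

$$\text{a.s., neither $d_*$ nor $\Theta$ is a finite or a cofinite sum.} \tag{11}$$

If $d_*\in\mathcal S$, it is the unique minimizer. Otherwise, by convexity, the only candidates are the nearest points of $\mathcal S$ to the left and to the right of $d_*$. By (10), the first is a cofinite sum and the second, if it exists, is a finite sum. There are countably many such pairs, and $R$ is strictly decreasing on $[0,d_*]$. Conditioning again on $(q_1,\dots,q_j)$ shows that a tie has probability zero.

Since $q_j\downarrow0$ and $R$ is strictly decreasing near $0$, we have $R(\bar d)<R(0)=2$. Together with $R(d)\ge4d$, this gives $0<\bar d<1/2$.

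It remains to consider the three events.

*The event $\Omega_-$.* The variable $Q$ is positive $\alpha$-stable, with support $[0,\infty)$. Hence $P(\Omega_-)\ge P(Q<d_*)>0$.

*The event $\Omega_+$.* For small $\delta$, this event occurs if the points below $\delta$ sum to less than $\delta$, there is exactly one point above $\delta$, and that point lies in $(d_*,d_*+\delta)$. The points below and above $\delta$ are independent, so this has positive probability.

*The event $\Omega_0$.* By (9) and Kakeya's theorem, we can fix $s<d_*/2$ such that, with positive probability, the subset sums of the points below $s$ cover $[0,s]$. Independently, with positive probability there is a point in $(d_*-s,d_*)$. On the intersection, $d_*\in\mathcal S$.

Finally, $\mathcal S$ contains a nondegenerate interval starting at $0$ and scales as $C^{1/\alpha}$. So $P(\Omega_0)\to1$ as $C\to\infty$. ∎

### A.2. Proof of Lemma 2

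The first claim in (i) is the convergence of realized quadratic variation. For the second, recall Daniels' identity [4]: if $G_n$ is the empirical distribution function of $n$ independent uniform variables, then $P(\sup_tG_n(t)/t\ge x)=1/x$ for $x\ge1$. Apply it to the probability transforms of the $y_i$, and use $nP(y_1>s)\le Ks^{-\alpha}$.

For (ii), the probability that two of the jumps in question share an interval is at most $Kn(h^{1-Y/4})^2=Kh^{1-Y/2}\to0$.

Fix $0<\eta<1/Y-1/2$. For a jump of size $x$, write the increment containing it as $x+\xi$. By the Mecke formula for the Poisson jump measure, $\xi$ has the law of $J_h$ given that jump. So the expected number of jumps with $x^2\ge\sqrt h/2$ and $|\xi|>h^{1/2+\eta}/(3|x|)$ is at most

$$\int_{x^2\ge\sqrt h/2}\min\big(1,\,Kh^{1-Y(1/2+\eta)}|x|^Y\big)\,\nu(dx)=O\big(h^{1-Y(1/2+\eta)}\log n\big)\to0 .$$

For every other jump with $x^2\ge\sqrt h/2$ we have $|\xi|\le|x|$, and so $|(x+\xi)^2-x^2|\le3|x||\xi|\le h^{1/2+\eta}$. ∎

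### A.3. Proof of Lemma 3

Suppose first that $p\le1/4$. By Cauchy–Schwarz, $b^2\le\frac14E[Z^4I_{\{|Z|\le u\}}]$. This gives

$$v-4b\ge3b^2-4b\ge-\tfrac43, \tag{12}$$

and also

$$v-4b\ge E\big[(\tfrac34Z^4-4Z^2)I_{\{|Z|\le u\}}\big]\ge-\tfrac{16}3P\big(Z^2<\tfrac{16}3\big)\ge-Ke^{-c\mu^2}. \tag{13}$$

Suppose next that $p>1/4$. Put $m=1+\mu^2$ and $\tau=m-b=E[Z^2I_{\{|Z|>u\}}]$. By (6),

$$v-4b=-2+4\tau+2m\tau-\tau^2-E\big[Z^4I_{\{|Z|>u\}}\big].$$

Now Cauchy–Schwarz gives $\tau^2\le\frac34E[Z^4I_{\{|Z|>u\}}]$. Thus

$$v-4b\ge-2+\frac{m\tau}8+E\big[Z^2(\tfrac{15}8m-\tfrac74Z^2)I_{\{|Z|>u\}}\big].$$

The last integrand is negative only when $Z^2>15m/14$, which forces $|U|>(\sqrt{15/14}-1)|\mu|$. Hence

$$v-4b\ge-2+\frac{m(m-b)}8-Ke^{-c\mu^2}. \tag{14}$$

By (6), $f\le-2$, so $e(\mu,u)\ge v-4b+2$. The lower bound for $f$ follows from (12) and (14). Part (iii) follows from (12) and (13). Part (ii) follows from (12) when $p\le1/4$, and from (14) and $(m-b)^2\le m(m-b)$ when $p>1/4$.

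The density $a(\mu,\cdot)$ is smooth and even in $\mu$. For $|\mu|\le1$, Taylor's formula gives $\int_0^\infty(1+x^4)|a(\mu,x)-a(0,x)|\,dx\le K\mu^2$. Therefore

$$\sup_u\big\{|b(\mu,u)-M(u)|+|v(\mu,u)-w(M(u))|\big\}\le K\mu^2,\qquad|\mu|\le1. \tag{15}$$

Since $f(0)=\min R-4$ and $f$ is bounded, this completes (i).

For (v), let $|\mu|\le1/5$. Then $ua(\mu,u)\le2\phi(1)+2\phi(0)/5<2/3$, so $d^2v/db^2\ge1$ by (4). The derivative of $v-4b$ with respect to $b$ increases from $-4$ to $\infty$. Hence the minimizer is interior, the quadratic lower bound holds, and $u^0(\mu)^2=4+2b^0(\mu)\in[4,7]$. For $u\in[1,3]$, $\partial_ub$ is bounded away from zero and $d^2v/db^2$ is bounded. This gives the rest of (v).

For (iv), the cost vanishes at $u^0(\mu)$, so $p>1/4$ there by (iii). Then (ii) gives $|b^0(\mu)-\mu^2|\le K$. By (15), $e(0,u^0(\mu))\le K\mu^2$ for $|\mu|\le1$. Applying (v) at $\mu=0$, and (15) again, gives $b^0(\mu)\to b^0(0)=1-d_*$. ∎

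### A.4. Proof of Proposition 1

Let $H=\{i:|\mu_i|>1/\log n\}$. By Lemma 2,

$$|H|\le\Lambda_n(n\log^2n)^\alpha=o_P(n). \tag{16}$$

If $\Psi\le3n$, then $|B|\le\sqrt{3n}$. Also $\sum_ie_i\le Kn$, by (7) and the boundedness of $f$. Lemma 3(ii) and Cauchy–Schwarz give

$$\Big|h\sum_{i\in H}b_i-\sum_{i\in H\setminus\mathcal N}y_i\Big|\le Kh\big(|H|+\sqrt{n|H|}\big)=o_P(1).$$

Moreover, $\sum_{i\notin H}y_i\le1/\log^2n$ and $v_i\ge4b_i-K$. So

$$h\sum_{i\in H}b_i=d(\mathbf u)+o_P(1),\qquad h\sum_{i\in H}v_i\ge4d(\mathbf u)-o_P(1).$$

By (15) and (16),

$$h\sum_{i\notin H}b_i=\bar M+o_P(1),\qquad h\sum_{i\notin H}v_i=h\sum_{i=1}^nw(M(u_i))+o_P(1). \tag{17}$$

Since $hB\to0$, it follows that $\bar M=1-d(\mathbf u)+o_P(1)$. Since $w''\ge2$,

$$h\sum_iw(M(u_i))\ge w(\bar M)+h\sum_i\big(M(u_i)-\bar M\big)^2.$$

Adding the contributions of $H$ and its complement proves the bound on $h\Psi$.

Finally, fix $j$. By Lemma 2, every subset sum of the $y_i$ lies within $\rho_j+o_P(1)$ of some $s_A$ with $A\subset\{1,\dots,j\}$. Letting $j\to\infty$ gives $\operatorname{dist}(d(\mathbf u),\mathcal S)=o_P(1)$. None of the remainder bounds depends on $\mathbf u$. ∎

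### A.5. Proof of Theorem 1

**Part (b).** If $\Psi>3n$ there is nothing to prove. Otherwise apply Proposition 1 and $R(0)=2$.

**Parts (c) and (d).** Fix a nonempty finite set $A$ and work on $\{s_A<1\}$. Take $u_{i(j)}=\infty$ for $j\in A$, take $u_i=0$ on the rest of $H$, and use a common value $u$ outside $H$. The relations (17) hold for all vectors. So, uniformly in $u$,

$$h\sum_ib_i=s_A+M(u)+o_P(1),\qquad h\sum_iv_i=4s_A+w(M(u))+o_P(1).$$

By continuity, w.h.p. some $u$ gives $B=0$. For that choice, $h\Psi=R(s_A)+o_P(1)$. The finite sums lying in $(0,1)$ are dense in $\mathcal S\cap[0,1)$, and there are countably many of them. Hence $h\min\Psi\le R(\bar d)+o_P(1)$.

In particular, Proposition 1 applies w.h.p. to any optimal vector. The number $1-\bar M$ lies in $[0,1]$, and its distance to the compact set $\mathcal S$ is $o_P(1)$. So $R(1-\bar M)\ge R(\bar d)-o_P(1)$, which proves (c).

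Comparing the upper and lower bounds, and using the uniqueness of $\bar d$, we also get

$$1-\bar M\xrightarrow{P}\bar d,\qquad h\sum_i\big(M(u_i)-\bar M\big)^2\xrightarrow{P}0.$$

Since $M$ is strictly increasing, (d) follows.

**Part (a), lower bound.** Let $u$ be a common level with $\Psi\le3n$, and suppose that $d(\mathbf u)\ge\delta>0$. On $\{\Lambda_n\le K_0\}$, (5) shows that some $i\notin\mathcal N$ has $y_i>s_0$, where $s_0>0$ depends only on $\delta$, $K_0$ and $\alpha$. As $p_i>1/4$, we have $u\ge|\mu_i|-1\ge\sqrt{ns_0}-1$. Thus $\bar M=M(u)\to1$, which w.h.p. contradicts $\bar M=1-d(\mathbf u)+o_P(1)$. So $d(\mathbf u)=o_P(1)$ uniformly over such levels, and Proposition 1 gives the lower bound.

**Part (a), upper bound.** Let $u$ solve $\sum_ib(\mu_i,u)=n$. For fixed $x$, (15) and (16) give $h\sum_ib(\mu_i,x)\to M(x)<1$. Hence $u\to\infty$ in probability. On the other hand,

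$$\sum_ib(\mu_i,\log n)-n\ge\#\{i:1\le|\mu_i|\le2\}-\#\{i:|\mu_i|>\tfrac12\log n\}-o(1).$$

The first count is binomial with mean of order $n^\alpha$, and the second is $o_P(n^\alpha)$. So $u\le\log n$ w.h.p.

For $i\notin H$ we have $1-b_i\le Ke^{-u^2/8}$. Since $B=0$ and $v_i\le u^2b_i$,

$$h\sum_{i\in H}v_i\le u^2\,h\sum_{i\in H}b_i\le u^2\big(h|H|+Ke^{-u^2/8}\big)=o_P(1).$$

By (17), $h\sum_{i\notin H}v_i\to w(1)=2$. Thus $h\Psi\to2$ at this level. ∎

### A.6. Proof of Lemma 4

Take $j\ge j_0$ large. By (10) and (11), $\Theta=s_A+z$ with $A\subset\{1,\dots,j\}$ and $0<z<\rho_j$. Subtract $q_{j+1},q_{j+2},\dots$ from $z$ in order, stopping at the first term $q_l$ that does not fit. Using (11) again, we obtain $A'\subset\{1,\dots,l-1\}$ with $\Theta-s_{A'}\in(0,q_l)$. Let $\mathcal U=(s_{A'},\,s_{A'}+q_l)$.

For $t\in\mathcal U$, start with the residual $z=t-s_{A'}$. As long as $z>\sqrt h$, subtract the largest $q_k\le z$. At each step $q_k\le z<q_{k-1}\le2q_k$. So $q_k\ge z/2>\sqrt h/2$, and the new residual is smaller than $q_k$. The selected indices therefore exceed $l$ and are strictly increasing.

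If $j$ is large enough, (9) shows that the new residual is at most $z^{1+\alpha}\log^2(1/z)$. Let $L_r$ be the value of $\log(1/z)$ after $r$ steps. By increasing $j$ we make $L_0$ as large as we wish, uniformly in $t\in\mathcal U$. Then

$$L_{r+1}\ge(1+\alpha)L_r-2\log L_r\ge(1+\alpha)L_r\big(1-L_r^{-1/2}\big)\ge(1+\alpha/2)L_r .$$

The last inequality makes $\sum_rL_r^{-1/2}$ as small as we wish. The middle one then yields $L_r\ge(1+\alpha)^r$. Since $(1+\alpha)^{k_n}=\log n$, the procedure stops within $\lceil k_n\rceil$ steps. Together with $A'$, whose terms exceed $\sqrt h/2$ for large $n$, the selected terms give the required sum. ∎

### A.7. Proof of Lemma 5

Choose $K_1\ge8$ with $K_0(K_1/8)^{-\alpha}\le1/4$. We use induction on $k$, starting from $V_0=2\delta$.

Let $s=K_1\delta_k/8$, and list the terms of a sum in decreasing order. If the $j$th term is at most $s/j^2$ for every $j$, the sum lies in $[0,2s]$. Otherwise, for some $j\le k$, the first $j$ terms all exceed $s/j^2$. There are at most $(K_0j^{2\alpha}s^{-\alpha})^j$ choices for these terms, and at most $k-j$ terms remain. Hence

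$$V_k\le2s+2\delta+\sum_{j=1}^k\big(K_0j^{2\alpha}s^{-\alpha}\big)^jV_{k-j}.$$

Since $\delta_{k-j}=\delta_k^{(1+\alpha)^j}\le\delta_k$, the induction hypothesis applies to $V_{k-j}$. Using $(1+\alpha)^j-\alpha j\ge1+\alpha^2j(j-1)/2$, the $j$th summand is at most

$$K_1\,4^{-j}j^{2\alpha j}\,\delta_k^{(1+\alpha)^j-\alpha j}\le K_1\delta_k\,4^{-j}\big(j^4\delta_k^{\alpha(j-1)}\big)^{\alpha j/2}\le K_1\delta_k\,4^{-j}.$$

The last step uses $j\le2^{j-1}$ and $\delta_k^\alpha\le1/16$. Therefore $V_k\le K_1\delta_k(\frac14+\frac14+\frac13)\le K_1\delta_k$. ∎

### A.8. Proof of Theorem 2

We work on $\Omega_0$. Write $b_i^0=b^0(\mu_i)$, and set

$$\mathcal E_n=\min\Psi-D_n,\qquad \Theta_n=h\Big(\sum_ib_i^0-n+2\Big).$$

By Lemma 3(iv) and (16), $h\sum_i(b_i^0-\mu_i^2)\to1-d_*$. Hence $\Theta_n\to\Theta$ in probability.

**STEP 1: $\mathcal E_n\le2k_n+O_P(1)$.** W.h.p. $\Theta_n\in\mathcal U$. Lemmas 4 and 2(ii) then provide a set $\mathcal K$ of indices with

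$$|\mathcal K|\le k_n+O_P(1),\qquad \min_{i\in\mathcal K}\mu_i^2\ge\frac{\sqrt n}4,\qquad \Big|\Theta_n-\sum_{i\in\mathcal K}y_i\Big|\le2\sqrt h .$$

Put $u_i=0$ on $\mathcal K$ and $u_i=u^0(\mu_i)$ elsewhere. By Lemma 3(i) and (iv), w.h.p.

$$\sum_ie_i=-\sum_{i\in\mathcal K}f(\mu_i)\le2|\mathcal K|+1,\qquad |B+2|=\Big|n\Theta_n-\sum_{i\in\mathcal K}b_i^0\Big|\le3\sqrt n .$$

W.h.p. at least $n/2$ indices are small. By Lemma 3(v), we can change each of their $b_i$ by the same amount, of order $n^{-1/2}$, so that $B+2=0$. The total additional cost is $O(1)$. The claim follows from (7).

**STEP 2: the filtered increments approximate $\Theta_n$.** Consider any optimal vector. By Step 1, $\mathcal E_n\le\log n$ w.h.p. By (7) and Lemma 3(iii),

$$|B+2|\le\sqrt{\mathcal E_n},\qquad \sum_ie_i\le\mathcal E_n,\qquad N_n\le\tfrac32\mathcal E_n .$$

We have $n\Theta_n=(B+2)+\sum_i(b_i^0-b_i)$. For small $i\notin\mathcal N$, Lemma 3(v) gives $|b_i^0-b_i|\le\sqrt{2e_i}$. For the remaining $O_P(n^\alpha)$ indices, Lemma 3(ii) and (iv) give

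$$\big|b_i^0-b_i-\mu_i^2I_{\{i\in\mathcal N\}}\big|\le K(1+\sqrt{e_i}).$$

By Cauchy–Schwarz,

$$\Big|n\Theta_n-\sum_{i\in\mathcal N}\mu_i^2\Big|=O_P\big(\sqrt{n\log n}+n^\alpha\big).$$

Let $\mathcal N'=\{i\in\mathcal N:\mu_i^2\ge n^{1/4}\}$. The other members of $\mathcal N$ contribute $O_P(n^{1/4}\log n)$ to the last sum. Fix $0<\gamma<\min(1/2,\,1-\alpha)$ and put $\delta=n^{-\gamma}$. Then w.h.p.

$$\Big|\Theta_n-\sum_{i\in\mathcal N'}y_i\Big|\le\frac\delta2. \tag{18}$$

**STEP 3: $|\mathcal N'|\ge k_n-O_P(1)$.** The target $\Theta_n$ depends on the same increments that approximate it. To separate the two, we single out a large increment outside $\mathcal N'$.

Fix $K_0$, and define $s_0$ by $K_0s_0^{1-\alpha}/(1-\alpha)=d_*/2$. By (18),

$$\sum_{i\notin\mathcal N'}y_i\xrightarrow{P}Q-\Theta=d_* .$$

So, by (5), w.h.p. on $\{\Lambda_n\le K_0\}$ there is an index $i\notin\mathcal N'$ with $y_i>s_0$.

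Fix an integer $r$ and let $k=\lfloor k_n\rfloor-r$. For each $i$, define three objects:

- $\Theta_n^{(i)}=\Theta_n-hb_i^0$;
- $\mathcal A_i$, the $\delta$-neighbourhood of the sums of at most $k$ of the $y_j$, $j\ne i$;
- $G_i$, the event that $\#\{j\ne i:y_j>s\}\le K_0s^{-\alpha}$ for all $s>0$.

All three are independent of $y_i$. Since $|hb_i^0-y_i|\le Kh$, (18) implies

$$P\big(\Omega_0,\ |\mathcal N'|\le k\big)\le P(\Lambda_n>K_0)+o(1)+\sum_iP\big(G_i,\ y_i>s_0,\ y_i+\Theta_n^{(i)}\in\mathcal A_i\big).$$

The density of $y_i$ on $(s_0,\infty)$ is at most $Khs_0^{-1-\alpha}$. Also

$$\delta^{(1+\alpha)^{-k}}\le\exp\big(-\gamma(1+\alpha)^r\big).$$

For large $r$, Lemma 5 applies on $G_i$. Conditioning on $(\mu_j)_{j\ne i}$, we bound the last sum by

$$K\,K_1\,s_0^{-1-\alpha}\exp\big(-\gamma(1+\alpha)^r\big).$$

Let $n\to\infty$, then $r\to\infty$, and finally $K_0\to\infty$. This proves the claim.

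**STEP 4: conclusion.** By Lemma 3(iii) and Step 1,

$$2|\mathcal N'|+\tfrac23\big(N_n-|\mathcal N'|\big)-Kn\,e^{-cn^{1/4}}\le\mathcal E_n\le2k_n+O_P(1).$$

Combined with Step 3, this gives

$$|\mathcal N'|=k_n+O_P(1),\qquad N_n-|\mathcal N'|=O_P(1),\qquad \mathcal E_n=2k_n+O_P(1).$$

Both assertions follow. ∎

### A.9. Proof of Theorem 3

We work on $\Omega_-\cup\Omega_+$. After discarding an event of arbitrarily small probability, we may assume that $\bar d$ lies in a deterministic compact subset of $(0,1/2)\setminus\{d_*\}$. Constants may depend on that set.

**STEP 1: an exchange inequality.** For an optimal vector, put $\lambda=-2B$. By (4),

$$\frac{\partial\Psi}{\partial b_i}=u_i^2-2b_i-\lambda .$$

By Theorem 1(d) and (16), there is an index outside $H$ with $u_i=\bar u+o_P(1)$. The derivative vanishes at that index, so

$$\lambda\xrightarrow{P}w'(1-\bar d)=4-R'(\bar d).$$

The limit exceeds $2(1-\bar d)>1$. It is larger than $4$ on $\Omega_-$ and smaller than $4$ on $\Omega_+$. Hence there is $c_0>0$ such that, w.h.p., $1<\lambda\le K$, with $\lambda\ge4+c_0$ on $\Omega_-$ and $\lambda\le4-c_0$ on $\Omega_+$.

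The derivative is then negative at $u_i=0$ and positive for large $u_i$. So every coordinate is interior and satisfies $u_i^2=\lambda+2b_i$. For small indices this gives $1<u_i\le K$. In particular $p_i>1/4$ for these indices, and so

$$N_n=O_P(n^\alpha). \tag{19}$$

For small indices we also have $dv_i/db_i=\lambda$, and the second derivative is bounded in a uniform neighbourhood of $b_i$.

Now change one coordinate $i$, with new values $(b_i',v_i')$, and suppose that $\Delta=b_i'-b_i$ satisfies $|\Delta|\le cn$. Spread $-\Delta$ evenly over the other small indices, which leaves $B$ unchanged. Optimality gives

$$0\le(v_i'-4b_i')-(v_i-4b_i)+(4-\lambda)\Delta+K\Delta^2/n .$$

We always have $|\Delta|\le1+ny_i$. So there is $s_1>0$ such that, w.h.p., for every $i$ with $y_i\le s_1$ and every new level for that coordinate,

$$0\le(v_i'-4b_i')-(v_i-4b_i)+(4-\lambda)\Delta+\tfrac12c_0|\Delta|. \tag{20}$$

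**STEP 2: the event $\Omega_-$.** Suppose that $i\in\mathcal N$ and $y_i\le s_1$. Take the new level to be $\infty$, so that $\Delta\ge0$. By (6) and (12), the right side of (20) is at most $-2+4/3<0$, a contradiction. Hence, w.h.p.,

$$N_n\le\#\{i:y_i>s_1\}=O_P(1).$$

**STEP 3: the event $\Omega_+$.** Suppose that $i\notin\mathcal N$ and $y_i\le s_1$. Take the new level to be $0$, so that $\Delta=-b_i$. With $m=1+\mu_i^2\ge1$, (14) and (20) give

$$\frac{m-b_i}8+\frac{c_0b_i}2\le K .$$

Since $0\le b_i\le m$, it follows that $\mu_i^2\le K_2$ for a constant $K_2$. Thus, w.h.p., $\mathcal N$ contains every index with $K_2h<y_i\le s_1$. The number of such indices is binomial with mean of order $n^\alpha$. Together with (19), this completes the proof. ∎
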